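# On the sources which preserve the minimizing property of a second order dissipative ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\ddot x+\gamma\dot x+\nabla\Phi(x)=h(t)$ in a Hilbert space $H$, where $\gamma>0$ and $\Phi$ is convex and bounded below, with a gradient which is Lipschitz on bounded sets. Haraux and Jendoubi proved that $\Phi(x(t))\to\inf\Phi$ when $h$ is integrable. We determine all locally integrable majorants $\varepsilon$ for which $\|h\|\le\varepsilon$ guarantees this conclusion for every such $\Phi$. There are three different answers, according as $\dim H=1$, $2\le\dim H<\infty$ or $\dim H=\infty$. For nonincreasing majorants they read $\varepsilon=o(1)$, $\varepsilon=O(t^{-1/2})$ and $\varepsilon=o(t^{-1/2})$ respectively. We also solve the problem for potentials which attain their infimum.

**AMS classification numbers:** 34D05, 34D10, 34G20, 90C25.

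**Keywords:** heavy ball with friction, convex potential, nonintegrable source, minimizing trajectory.

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, and a *potential* is a function $\Phi:H\to\mathbb R$ such that

$$(\mathcal H)\qquad \begin{cases}\Phi\text{ is convex and of class }C^1,\\ \inf\Phi>-\infty,\\ \nabla\Phi\text{ is Lipschitz on every bounded set.}\end{cases}$$

We are concerned with the equation

$$\ddot x+\gamma\dot x+\nabla\Phi(x)=h(t),\qquad\gamma>0.\tag{1}$$

Extending the work of Alvarez [1] on $h=0$, Haraux and Jendoubi [6] proved the following for $h\in L^1(0,\infty;H)$. Each Cauchy problem has a unique global $W^{2,1}_{loc}$ solution, its velocity tends to $0$, and

$$\lim_{t\to\infty}\Phi(x(t))=\inf\Phi.\tag{2}$$

If $\Phi$ has a minimizer, $x(t)$ also converges weakly. By truncation, global existence and uniqueness extend to locally integrable $h$.

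For weak convergence, no weaker condition on the size of $h$ is possible, as $\Phi=0$ shows. Our object is to find how far the hypothesis can be weakened in (2). Call a nonnegative $\varepsilon\in L^1_{loc}([0,\infty))$ *admissible in $H$* if (2) holds for every potential, every source with $\|h\|\le\varepsilon$ a.e., and every solution. This notion concerns only the size of the source and ignores cancellations.

Put

$$a(t)=\int_{\lfloor t\rfloor}^{\lfloor t\rfloor+1}\varepsilon,\qquad M(t)=\int_0^ta,\qquad A(t,T)=\frac{M(T)-M(t)}{T-t},$$

$$U(S,T)=\int_S^Ta(t)A(t,T)\,dt,\qquad W(S,T)=\int_S^Ta(t)\inf_{t\le s<T}A(s,T)\,dt.\tag{3}$$

For a nondecreasing function $f$, positive on $(0,\infty)$, let

$$w[f]=\inf_{\eta>0}\ \sup\{W(S,T):\ \eta^{-1}\le S<T,\ f(T)\le(1+\eta)f(S)\}.\tag{4}$$

The relevant numbers are

$$u=\limsup_{T\to\infty}U(0,T),\qquad w=w[\sqrt t\,],\qquad w_0=w[1+M].$$

We prove that the following conditions are necessary and sufficient for admissibility.

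| Space | Arbitrary $\varepsilon$ | Nonincreasing $\varepsilon$ |
|---|---|---|
| $\dim H=1$ | $a(t)\to0$ | $\varepsilon=o(1)$ |
| $2\le\dim H<\infty$ | $w=0$ | $\varepsilon=O(t^{-1/2})$ |
| $\dim H=\infty$ | $u=0$ | $\varepsilon=o(t^{-1/2})$ |

If only potentials with a minimizer are allowed, $w$ is replaced by $w_0$ and nothing else changes. When $a(t)\to0$ the results are quantitative. The worst value of $\limsup\Phi(x(t))-\inf\Phi$ is comparable to $u/\gamma$ in infinite dimension. It is comparable to $w/\gamma$ in finite dimension $d\ge2$, with constants depending on $d$.

The theorem of [6] has been extended to vanishing damping by Jendoubi and May [8], by Attouch, Chbani, Peypouquet and Redont [2], and by Balti and May [3]. These papers impose weighted integrability on $h$, and for constant damping the condition of [3] is again $h\in L^1$. Stochastic forcing is studied in [4]. We know of no earlier necessary and sufficient condition for (2). A different contrast between finite and infinite dimension, for unforced gradient flows, appears in [12].

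Several ingredients have antecedents. Our Lyapunov function is a variant of the one in [6]. Comparing a trajectory with its own past comes from the last iterate analysis of Shamir and Zhang [11]. Accumulating errors in fresh coordinates is in the spirit of the lower bounds of [7], whose counterpart in fixed dimension was asked for in [9]. Our finite dimensional proof uses F. Riesz's rising sun argument, and a separation of directions reminiscent of the theory of steepest descent curves [10]. The infimum in (3) is a one-sided relative of the minimal function of [5].

Section 2 contains the estimates valid in every Hilbert space, and Section 3 improves them in finite dimension. Section 4 gives the counterexamples. The classification is deduced in Section 5.

## 2 General results

Divide (1) by $\gamma$, set $\mu=1/\gamma$, rename the data and subtract a constant from $\Phi$. We obtain

$$\mu\ddot x+\dot x+\nabla\Phi(x)=h,\qquad\|h\|\le\varepsilon,\qquad\inf\Phi=0.\tag{5}$$

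The energy $E=\frac\mu2\|\dot x\|^2+\Phi(x)$ satisfies $\dot E=\langle h,\dot x\rangle-\|\dot x\|^2$. We write $C_\mu$ for constants depending only on $\mu$. In Sections 2–4 we assume

$$\lim_{t\to\infty}a(t)=0.\tag{6}$$

We shall use three elementary facts:

$$\Big|\int_s^t(\varepsilon-a)\Big|\le a(s)+a(t),\qquad M(T)^2\le2T\,U(0,T),\qquad u=\limsup_{T\to\infty}U(S,T)\ \text{ for each }S.\tag{7}$$

The first holds because $\int_0^t(\varepsilon-a)$ is a difference of two numbers in $[0,a(t)]$. For the second, replace $T-t$ by $T$ in $A(t,T)$. For the third, note that $A(t,T)\to0$ uniformly for $t\le S$.

**Theorem 2.1.** *Assume $(\mathcal H)$ and (6), and let $x$ solve (5).*

(i) *We have $\limsup_{t\to\infty}E(t)\le520\,u$.*

(ii) *If $\dim H=1$, or if $x$ is bounded, then $E(t)\to0$.*

**Proof.** *Step 1. A substitute for the distance.* For $z\in H$ let

$$D_z=\big(1+\|x+\mu\dot x-z\|^2+2\mu\Phi(x)+\mu E\big)^{1/2}.$$

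By (5) and convexity,

$$D_z\dot D_z=\big\langle h,x-z+\tfrac32\mu\dot x\big\rangle-\langle\nabla\Phi(x),x-z\rangle-\tfrac\mu2\|\dot x\|^2\le2\varepsilon D_z+\Phi(z)-E.\tag{8}$$

Moreover

$$\big|D_z-\|x-z\|\big|\le\mu\|\dot x\|+\sqrt{1+3\mu E}\le1+4\sqrt{\mu E}.\tag{9}$$

Let $G_z(t)=D_z(0)+2\int_0^t\varepsilon+\sqrt{2\Phi(z)t}$. By (8), $\dot D_z\le\dot G_z$ a.e. on the set where $D_z>G_z$. This gives the first inequality below, and integration of (8) then gives the second:

$$D_z(T)\le G_z(T),\qquad\int_0^TE\le G_z(T)^2.\tag{10}$$

*Step 2. Estimates on an interval.* Fix $0\le S<T$, a number $K\ge\max_{[S,T]}E$, and $\sigma\in(0,1]$ such that $a\le\sigma$ on $[S,T]$. On this interval we write

$$e(t)=\min_{[t,T]}E,\qquad v(t)=x(t)-x(T),\qquad\rho(t)=M(T)-M(t),\qquad A(t)=A(t,T),$$

$$B=3+4\sqrt{\mu K},\qquad m(t)=\rho(t)+B.$$

The function $e$ is continuous and nondecreasing. Let $T_0<T$ be the first time in $[S,T]$ at which $\rho\le B$.

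**Lemma 2.2.** *For $S\le s\le t\le T$ and $z\in H$,*

$$\|x(t)-z\|\le\|x(s)-z\|+2m(s)\qquad\text{if }\Phi(z)\le e(s),\tag{11}$$

$$e(S)\le\Phi(z)+\frac{(\|x(S)-z\|+2m(S))^2}{T-S},\tag{12}$$

$$e(t)-e(s)\le\frac{2m(s)}{T-t}\Big(\min\{2m(s),\|v(t)\|\}+2m(t)\Big)\qquad\text{if }t<T.\tag{13}$$

*In addition, with $\beta=C_\mu(1+K)\sqrt\sigma$,*

$$E(T)\le e(T_0)+\beta\le e(S)+512\,U(S,T)+\beta.\tag{14}$$

*Proof.* Suppose $\Phi(z)\le e(s)$. Then (8) gives $\dot D_z\le2\varepsilon$ on $[s,T]$. By (7), $\int_s^T\varepsilon\le\rho(s)+2$, and the error in (9) is at most $B-2$. Hence both $D_z$ and $\|x-z\|$ are at most $\|x(s)-z\|+2m(s)$ on $[s,T]$. This proves (11).

Dividing (8) by $D_z$ and integrating over $[t,T]$, we also obtain

$$\frac{(T-t)(e(t)-\Phi(z))}{\|x(s)-z\|+2m(s)}\le\|x(t)-z\|-\|x(T)-z\|+2m(t).\tag{15}$$

The choice $s=t=S$ gives (12), which is trivial when $\Phi(z)>e(S)$.

For (13) we may assume $e(s)<e(t)$. Then $e(s)=E(s')=e(s')$ for some $s'\in[s,t)$. Apply (15) with $s'$ in place of $s$ and $z=x(s')$. The difference of norms on its right side is at most $\|v(t)\|$, and at most $2m(s)$ by (11). This proves (13). In particular

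$$e(t)-e(s)\le\frac{8m(s)^2}{T-t}.\tag{16}$$

Take $t=\max\{T_0,T-\sigma^{-1/2}\}$. Since $m(T_0)\le2B$, we have $e(t)-e(T_0)\le32B^2\sqrt\sigma$. Also $\dot E\le\varepsilon\sqrt{2K/\mu}$ and $\int_t^T\varepsilon\le3\sqrt\sigma$, so $E(T)-e(t)\le3\sqrt{2K\sigma/\mu}$. This proves the first inequality of (14).

For the second we may assume $T_0>S$, so that $m\le2\rho$ on $[S,T_0]$. Every nontrivial interval $[p,q]\subset[S,T_0]$ has a *dyadic subdivision* $q=s_0>s_1>\dots>s_n=p$, with

$$\rho(s_i)=2^i\rho(q)\quad(i<n),\qquad2^{n-1}\rho(q)\le\rho(p)\le2^n\rho(q).$$

Since $m(s_{i+1})\le4\rho(s_i)$, (16) yields

$$e(q)-e(p)\le128\sum_{i=0}^{n-1}\rho(s_i)A(s_i).\tag{17}$$

Choose $s_{-1}\in(q,T)$ with $\rho(s_{-1})=\rho(q)/2$. For $0\le i<n$, the integral of $a$ over $[s_i,s_{i-1}]$ is $\rho(s_i)/2$, and $A\ge A(s_i)/2$ there. The sum in (17) is therefore at most $4U(S,T)$. Taking $[p,q]=[S,T_0]$ finishes the proof of the lemma. □

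*Step 3. Proof of (i).* Fix $\sigma$ so small that $C_\mu\sqrt\sigma\le1/2$ in Lemma 2.2, and $S$ such that $a\le\sigma$ on $[S,\infty)$. Applying (14) up to a time at which $E$ attains its maximum over $[S,T]$, we find

$$\max_{[S,T]}E\le2E(S)+1+1024\sup_{S<T'\le T}U(S,T').\tag{18}$$

We may assume $u<\infty$. Then $E$ is bounded by some $K$. By (10) and (7), for every $z$,

$$\limsup_{T\to\infty}\ \min_{[S,T]}E\le\big(2\sqrt{2u}+\sqrt{2\Phi(z)}\big)^2.$$

The infimum of the right side is $8u$. Thus (14) gives $\limsup E\le520u+C_\mu(1+K)\sqrt\sigma$, and we let $\sigma\to0$.

*Step 4. Proof of (ii).* Fix $c>0$. There is a constant $\kappa$ such that for each $t$ some $z$ satisfies

$$\Phi(z)\le c,\qquad\|x(t)-z\|\le\kappa(1+E(t)).$$

This is clear if $x$ is bounded. If $H=\mathbb R$, it follows from convexity, since $\Phi'\ne0$ at each finite endpoint of the interval $\{\Phi\le c\}$.

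Put $K=K(T)=\max_{[0,T]}E$. In (18) we have $U(S,T')\le\sigma^2T$, with $\sigma$ arbitrarily small. Hence $K(T)=o(T)$.

Now fix $\sigma\in(0,1]$ and take $S=T-(1+K)/\sigma$, which tends to infinity with $T$. For large $T$ we have $a\le\sigma$ on $[S,T]$, so $\rho(S)\le1+K$ and $U(S,T)\le\sigma(1+K)$. By (12) and (14),

$$E(T)\le c+C(1+K(T))\sqrt\sigma$$

for large $T$, where $C$ depends only on $\mu$ and $\kappa$. A small value of $\sigma$ shows that $E$ is bounded. Letting $\sigma\to0$ and then $c\to0$ gives $E\to0$. □

## 3 The finite dimensional case

In finite dimension, $U$ can be replaced by the smaller quantity $W$, and only relatively short intervals matter.

**Theorem 3.1.** *Assume $(\mathcal H)$, (6) and $\dim H=d<\infty$. There is a constant $C_d$, depending only on $d$, such that every solution of (5) satisfies*

$$\limsup_{t\to\infty}E(t)\le C_d\,w.$$

*If $\Phi$ has a minimizer, the same holds with $w_0$ in place of $w$.*

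**Proof.** We keep the notation of Lemma 2.2 and put

$$\omega=\omega(S,T)=\sup_{S<T'\le T}W(S,T').$$

We need two lemmas. The first concerns the function $a$ alone.

**Lemma 3.2.** *For $S\le q<T$,*

$$\rho(q)A(q)+2\int_S^qa(t)\min_{[t,q]}A\ dt\le4\omega.\tag{19}$$

*In particular $\rho(S)^2\le4\omega\,(T-S)$.*

*Proof.* If $\rho(q)=0$, the left side vanishes. Otherwise let $\alpha=A(q)/2$, and let $T'\in[q,T]$ maximize $\int_q^{T'}(a-\alpha)$. Comparison with $T$ gives $\int_q^{T'}a\ge\rho(q)/2$. Hence $T'>q$, and $A(s,T')\ge A(s)/2$ for $s\le q$. Maximality also gives $A(s,T')\ge\alpha$ for $q\le s<T'$. Consequently

$$W(S,T')\ge\frac12\int_S^qa(t)\min_{[t,q]}A\ dt+\frac{\alpha\rho(q)}2.\qquad\square$$

The second lemma is the main point. A rise of energy much larger than $\omega$ forces the trajectory to approach its endpoint from too many separated directions.

**Lemma 3.3.** *Let $N=3^d+1$, $L=320N$ and $C_d=4096NL$. If $E(T)-e(S)-\beta\ge K/4$, then $K\le C_d\,\omega$.*

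*Proof.* Suppose $K>C_d\,\omega$. Put $\theta=1/(8N)$ and $\delta=\theta K$. Then

$$\delta>512L\omega,\qquad e(T_0)-e(S)\ge2N\delta,$$

the second inequality coming from (14). We claim that every interval $[p,q]\subset[S,T_0]$ with $e(q)-e(p)\ge\delta$ has the two properties

$$\rho(p)\ge L\rho(q),\tag{20}$$

$$\|v(t)\|>L\rho(t)\quad\text{for some }t\in[p,q].\tag{21}$$

Take a dyadic subdivision of $[p,q]$. By (17) and (19), $\delta\le512n\omega$. Hence $n>L$, which gives (20).

If (21) fails, apply (13) with $s=s_{i+1}$ and any $t\in[s_i,q]$. Since $e(s_i)\le e(t)$, we get

$$e(s_i)-e(s_{i+1})\le8(L+4)\,\rho(s_i)\min_{[s_i,q]}A.$$

For $1\le i<n$ we have

$$\rho(s_i)\min_{[s_i,q]}A\le2\int_{s_i}^{s_{i-1}}a(t)\min_{[t,q]}A\ dt.$$

Summing and using (19), we obtain $\delta\le32(L+4)\omega$, which is false. The claim is proved.

For $0\le k<2N$, let $r_k$ be the last time at which $e=e(S)+k\delta$. Then $r_0<\dots<r_{2N-1}<T_0$ and $E(r_k)=e(r_k)$. By (11) with $z=x(r_k)$, we have $\|v(r_k)\|\le4\rho(r_k)$. So (21) and continuity provide, for $0\le i<N$, a time $t_i\in[r_{2i},r_{2i+1}]$ such that

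$$v(t_i)=L\rho_i\xi_i,\qquad\rho_i=\rho(t_i)>0,\qquad\|\xi_i\|=1.$$

For $i<j$ we have $e(t_j)\ge e(t_i)+\delta$, and hence $L\rho_j\le\rho_i$ by (20).

The value of $\Phi$ at $x(t_i)$ may be high, and we lower it by convexity. Choose $t_i'\in[t_i,T]$ with $E(t_i')=e(t_i)$. Again (11) gives $\|v(t_i')\|\le2m(t_i)\le4\rho_i$. Set

$$z_i=\theta x(t_i)+(1-\theta)x(t_i'),\qquad y_i=z_i-x(T).$$

Since $\theta K=\delta$ and $\theta L=40$,

$$\Phi(z_i)\le e(t_i)+\delta,\qquad\|y_i-40\rho_i\xi_i\|\le4\rho_i.$$

Let $i<j$. As $\Phi(z_i)\le e(t_j)$, inequality (11) on $[t_j,T]$ gives

$$\|y_i\|\le\|y_i-v(t_j)\|+4\rho_j\le\|y_i\|+\frac{\|v(t_j)\|^2-2\langle y_i,v(t_j)\rangle}{2\|y_i\|}+4\rho_j.$$

It follows that

$$\langle y_i,\xi_j\rangle\le\frac{4\|y_i\|}L+\frac{L\rho_j}2\le2\rho_i.$$

Therefore $40\langle\xi_i,\xi_j\rangle\le6$, and $\|\xi_i-\xi_j\|>1$. The $N$ balls of radius $1/2$ centred at the $\xi_i$ are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $N\le3^d$, a contradiction. □

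**Proof of Theorem 3.1 continued.** Let $f=\sqrt t$ for the first assertion and $f=1+M$ for the second. If $M$ is bounded, then $h\in L^1$ and $E\to0$ by [6]. We may thus assume $f\to\infty$ and $w[f]<\infty$.

Fix $w'>w[f]$, and $\eta$ for which the supremum in (4) is at most $w'$. To each large $T$ associate $S<T$ with $f(T)=(1+\eta)f(S)$. Then $S\to\infty$ and $\omega(S,T)\le w'$. In Lemma 2.2 we can take $\sigma\to0$ as $T\to\infty$.

*Step 1. Orders of magnitude.* Lemma 3.2 gives $\rho(S)^2\le4w'(T-S)$. We deduce

$$M(T)=O(f(T)),\qquad f(T)^2=O(T-S).\tag{22}$$

For $f=\sqrt t$ the second relation is clear. The first follows by summing $M(T)-M(S)\le2\sqrt{w'T}$ along a geometric progression. For $f=1+M$ the first is clear, and the second follows from $\rho(S)=\eta f(T)/(1+\eta)$.

Fix $z$, taking a minimizer in the case $f=1+M$. Then $G_z(T)=O(f(T))$. By (10) and (22), $\min_{[S,T]}E=O(1)$.

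*Step 2. The energy is bounded.* Otherwise there are times $T\to\infty$ with $K:=E(T)=\max_{[0,T]}E\to\infty$. For these, $e(S)+\beta=o(K)$. Lemma 3.3 gives $K\le C_dw'$, which is absurd.

*Step 3. Conclusion.* Let $E^*=\limsup E$. Choose $T_n\to\infty$ with $E(T_n)\to E^*$, and let $S_n$ be the associated times. By (9) and (10), $\|x(S_n)\|=O(f(T_n))$. Since the dimension is finite, we may assume $x(S_n)/f(T_n)\to\xi$.

For every $z\in H$ and $\lambda>0$, convexity and the boundedness of $\Phi(x(S_n))$ give

$$\Phi(z+\lambda\xi)=\lim_n\Phi\Big(z+\frac\lambda{f(T_n)}(x(S_n)-z)\Big)\le\Phi(z).$$

Apply (12) to the point $z+f(T_n)\xi$. By (22), its distance to $x(S_n)$ is $o(\sqrt{T_n-S_n})$. Since $\Phi(z)$ can be arbitrarily small, we find

$$\limsup_n\ \min_{[S_n,T_n]}E\le16w'.$$

If $E^*>32w'$, Lemma 3.3 applies for large $n$ with $K=2E^*$. In either case $E^*\le C_dw'$. We conclude by letting $w'$ decrease to $w[f]$. □

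## 4 Counterexamples

We now show that the bounds by $u$, $w$ and $w_0$ are attained up to constant factors. The solutions in both theorems start from rest at the origin.

The constructions share the following notation. Let $a\le\sigma\le1$ on $[S,T]$, let $\rho(t)=M(T)-M(t)$, and suppose $\rho(S)>0$. Choose $S=t_0<t_1<\dots<T$ with $\rho(t_j)=\rho_j:=2^{-j}\rho(S)$. Put

$$A_j=\frac{\rho_j}{T-t_j}\le\sigma,\qquad g_j=\inf_{i\ge j}A_i.$$

The integral of $a$ over $[t_j,t_{j+1}]$ is $\rho_{j+1}$. On this interval $A(t,T)\le2A_{j+1}$, and the infimum in (3) is at most $g_{j+1}$. Hence

$$U(S,T)\le2\sum_j\rho_jA_j,\qquad W(S,T)\le\sum_j\rho_jg_j.\tag{23}$$

Suppose a scalar function satisfies $\mu\ddot y+\dot y=k-g$ on $[S,T]$, with $0\le k\le\varepsilon$, $0\le g\le1$ and $|\dot y(S)|\le1$. Variation of constants gives $|\dot y|\le C_\mu$. Integrating the equation, we get

$$y(T)\ge y(s)+\int_s^T(k-g)-C_\mu\qquad(S\le s\le T).\tag{24}$$

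Finally, fix a smooth probability density $\chi$ supported in $[0,1]$.

**Theorem 4.1.** *Assume (6), $\dim H=\infty$ and $0<c<u$. There are a potential with globally Lipschitz gradient and $\min\Phi=\Phi(0)=0$, and a source with $\|h\|\le\varepsilon$, such that the solution of (5) satisfies $\limsup\Phi(x(t))\ge c/64$.*

**Proof.** Consider first one interval $[S,T]$. To the index $j$ we assign a coordinate $y_j$, the source $\varepsilon\mathbf 1_{[t_j,t_{j+1})}$, and the potential

$$\phi_j(y)=\frac{A_j}4\int(y-r)_+\,\chi(r)\,dr.$$

This coordinate rests at $0$ until $t_j$. Since $0\le\phi_j'\le A_j/4$, (24) and (7) give

$$y_j(T)\ge\frac{\rho_j}2-\frac{\rho_j}4-C_\mu.$$

So there is $C'$, depending only on $\mu$, such that $\phi_j(y_j(T))\ge\rho_jA_j/32$ whenever $\rho_j\ge C'$. Keep only these finitely many indices. The others contribute at most $2C'\sigma$ to $\sum\rho_jA_j$. By (23),

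$$\sum_j\phi_j(y_j(T))\ge\frac{U(S,T)}{64}-C_\mu\sigma.$$

By (7), there are disjoint intervals $[S_n,T_n]$ going to infinity with $U(S_n,T_n)>c$. By (6), the corresponding $\sigma$ can be taken to tend to $0$. Carry out the construction on each interval, using distinct vectors of an orthonormal sequence $(\zeta_i)$ for all the coordinates. Set

$$\Phi(x)=\sum_i\phi_i(\langle x,\zeta_i\rangle).$$

We have $\phi_i(0)=\phi_i'(0)=0$ and $0\le\phi_i''\le\|\chi\|_\infty$, so $\Phi$ has the required properties. The coordinate sources act at disjoint times, so their sum has norm at most $\varepsilon$. The equation decouples, and the result follows. □

In the plane all scales must share one direction. Convexity then forces the slopes to increase, and this is why $g_j$ replaces $A_j$.

**Theorem 4.2.** *Assume (6), $H=\mathbb R^2$ and $0<c<w$. There are a $C^\infty$ potential with $\inf\Phi=0$ and bounded derivatives of every positive order, and a source with $\|h\|\le\varepsilon$, such that the solution of (5) satisfies $\limsup\Phi(x(t))\ge c/32$. If instead $0<c<w_0$, the same holds with $\Phi(0)=0$.*

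**Proof.** We begin with a single climb on the line.

**Lemma 4.3.** *Let $a\le\sigma\le1$ on $[S,T]$ and $W(S,T)>0$. There is a smooth convex function $\phi$, vanishing on $(-\infty,0]$, with $0\le\phi'\le\sigma$ and $|\phi^{(i)}|\le C_i\sigma$ for $i\ge1$, which has the following property. If $R\ge0$ and*

$$\mu\ddot y+\dot y+\phi'(y)=\varepsilon\ \text{ on }[S,T],\qquad y(S)\ge-R,\qquad|\dot y(S)|\le1,$$

*then $\phi(y(T))\ge W(S,T)/32-\sigma(R+C_\mu)$. The constants $C_i$ depend only on $i$ and $\chi$.*

*Proof.* We have $t_j\to T$, since otherwise all the $g_j$ would vanish, contrary to (23). Put $Y_j=(\rho_0-\rho_j)/2$.

Let $\phi_*$ be the continuous function which vanishes on $(-\infty,0]$, has slope $g_j/8$ on $(Y_j,Y_{j+1})$, and has slope $\sigma$ beyond $\rho_0/2$. It is convex, and

$$\phi_*(\rho_0/2)=\frac1{32}\sum_j\rho_jg_j\ge\frac{W(S,T)}{32}.$$

Set $\phi=\phi_**\chi$. The derivative bounds hold, $\phi\ge\phi_*-\sigma$, and $\phi'\le A_j/8$ on $(-\infty,Y_{j+1}]$.

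Let $s$ be the last time in $[S,T]$ at which $y(s)+R\ge(\rho_0-\rho(s))/2$. It exists because $S$ is such a time. Suppose $s\in[t_k,t_{k+1})$. For $t>s$ in $[t_j,t_{j+1})$ we have $y(t)\le Y_{j+1}$. Consequently

$$\int_s^T\phi'(y)\le\frac18\sum_{j\ge k}A_j(T-t_j)=\frac{\rho_k}4\le\frac{\rho(s)}2.$$

By (24) and (7), $y(T)\ge\rho_0/2-R-C_\mu$. This also holds if $s=T$. The conclusion follows because $\phi$ is nondecreasing and $\sigma$-Lipschitz. □

**Proof of Theorem 4.2 continued.** The potential will have the form

$$\Phi(x_1,x_2)=\psi(x_1)+\sum_j\phi_j(x_2-b_j-\alpha_jx_1),\qquad b_j\ge0,\quad0<\alpha_j\le1,\tag{25}$$

where $\psi$ is convex and nonincreasing, and the $\phi_j$ come from Lemma 4.3. We call the terms of the sum *walls*. Both components of the source will be nonnegative.

The solution of $\mu\ddot y+\dot y=F$ with zero data is $\int_0^t(1-e^{(s-t)/\mu})F(s)\,ds$. So for any finite set of walls, even if some $\alpha_j$ vanish,

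$$x_1\ge0,\qquad\dot x_1\ge0,\qquad x_2(t)\le\int_0^th_2.\tag{26}$$

*Step 1. Escaping from the old walls.* We choose intervals $I_n=[S_n,T_n]$ with $S_n\to\infty$, and factors $\theta_n\in(0,1]$, such that $\theta_n^2W(S_n,T_n)\ge c-1/n$. On those intervals which are eventually selected, the source will be $(0,\theta_n\varepsilon)$. Put $R_n=\theta_n\int_{I_n}\varepsilon$.

We also choose $\psi$, and the source outside the selected intervals, so that

$$\frac{x_1(S_n)}{1+R_n}\longrightarrow\infty\tag{27}$$

whenever finitely many intervals and walls have been selected.

Suppose first $c<w_0$. Then $M\to\infty$, because $W(S,T)\le(\sup a)\int_S^\infty a$. By (4) we can take $\theta_n=1$ and $R_n=o(M(S_n))$. Let $\psi=0$, and let $h=(\varepsilon,0)$ outside the selected intervals. The integral formula gives $x_1(t)\ge M(t)-O(1)$, and (27) follows.

Suppose now $c<w$. Take $T_n/S_n\to1$ with $W(S_n,T_n)>c$, and put $\theta_n^2=c/\omega(S_n,T_n)$. Lemma 3.2 gives

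$$\theta_n\big(M(T_n)-M(S_n)\big)\le2\sqrt{c(T_n-S_n)}.$$

Keeping $\theta_n$ fixed, decrease $T_n$ so that $\theta_n^2W(S_n,T_n)\ge c-1/n$. We then have $R_n=o(\sqrt{S_n})$. Define $\ell_n>0$ by $\ell_n^2=(1+R_n)\sqrt{S_n}$. After passing to a subsequence,

$$\ell_n\ge1,\qquad S_n>2\mu,\qquad\frac{\ell_n}{1+R_n}\to\infty,\qquad\sum_n\frac{\ell_n^2}{S_n}<\infty.$$

Let $\Theta$ be smooth and convex, with $\Theta'=-2$ on $(-\infty,1]$ and $\Theta=0$ on $[2,\infty)$. Set

$$\psi(r)=\sum_n\frac{\ell_n^2}{S_n}\,\Theta(r/\ell_n).$$

This function is convex and nonincreasing, tends to $0$ at $+\infty$, and has bounded derivatives of every positive order. Let $h=0$ outside the selected intervals.

If $x_1(S_n)\le\ell_n$, then $-\psi'(x_1)\ge2\ell_n/S_n$ on $[0,S_n]$. The integral formula would give $x_1(S_n)\ge2\ell_n(S_n-\mu)/S_n>\ell_n$. Hence $x_1(S_n)>\ell_n$, which proves (27).

*Step 2. Adding a wall.* Suppose $k-1$ intervals and walls have been selected. Let $x$ be the corresponding solution, and put $b_k=\int_0^\infty h_2$.

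By (26) and (27), $x_2\le b_k$ and $x_1\to\infty$. The existing walls therefore stop acting, and eventually $\mu\ddot x_2+\dot x_2=0$. Thus $\dot x_2\to0$, and $x_2\ge b_k-R$ for some constant $R\ge0$.

Take $n$ so large that $I_n$ lies after the selected intervals and

$$|\dot x_2(S_n)|\le1,\qquad\alpha_jx_1(S_n)\ge b_k+R_n\quad(j<k).$$

Select $I_n$. Let $\phi_k$ be given by Lemma 4.3 on $I_n$ for the majorant $\theta_n\varepsilon$, with $\sigma=\sigma_n=\sup_{I_n}a$. Add the wall $\phi_k(x_2-b_k-\alpha_kx_1)$.

For any $\alpha_k\ge0$, (26) shows that the solution is unchanged up to $S_n$ and that the old walls do not act on $I_n$. When $\alpha_k=0$, Lemma 4.3 applies to $x_2-b_k$. The value of the new wall at $x(T_n)$ is then at least

$$\frac{c-1/n}{32}-\sigma_n(R+C_\mu).$$

As $R$ is independent of $n$, we can choose $n$ so that this exceeds $c/32-1/k$ and $\sigma_n\le2^{-k}$. By continuous dependence on $[0,T_n]$, the value still exceeds $c/32-1/k$ for some $\alpha_k\in(0,1]$. Fix this $\alpha_k$ and write $n_k=n$.

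*Step 3. Passage to the limit.* Each wall vanishes at the origin, and the derivatives of the $k$-th wall of any fixed positive order are $O(2^{-k})$. Hence (25) defines a nonnegative convex $C^\infty$ function with bounded derivatives of every positive order.

For $r\ge0$ we have $\Phi(r,0)=\psi(r)$. So $\inf\Phi=0$, and $\Phi(0)=0$ when $\psi=0$.

Later walls do not affect the solution of stage $k$ on $[0,T_{n_k}]$. The solution of the final equation therefore satisfies $\Phi(x(T_{n_k}))>c/32-1/k$ for every $k$. □

## 5 The admissible majorants

We return to (1) and no longer assume (6).

**Theorem 5.1.** *Let $\gamma>0$, and let $\varepsilon\ge0$ be locally integrable on $[0,\infty)$. Then $\varepsilon$ is admissible in $H$ if and only if*

(i) *$a(t)\to0$, when $\dim H=1$;*

(ii) *$w=0$, when $2\le\dim H<\infty$;*

(iii) *$u=0$, when $\dim H=\infty$.*

*If only potentials with a minimizer are considered, the same holds with $w_0$ in place of $w$. Under the relevant condition, all the solutions concerned also satisfy $\dot x(t)\to0$.*

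**Proof.** The conditions are unchanged when $\varepsilon$ is multiplied by a positive constant, so we may work with (5). Under (6), the result follows from Theorems 2.1, 3.1, 4.1 and 4.2. The planar examples extend to higher dimension by composition with an orthogonal projection.

Suppose (6) fails, so that $a(n)\ge c>0$ for infinitely many integers $n$. Then $M\to\infty$. On $[n,n+c/a(n)]$ the integral of $a$ is $c$, and $U=W\ge c^2$. Hence $u$, $w$ and $w_0$ are all positive.

It remains to see that $\varepsilon$ is not admissible in this case. Take $\Phi(x)=\sqrt{1+x^2}-1$ and $h=\varepsilon$ on $\mathbb R$. If (2) held, then $x(t)\to0$. Test the equation against the integer translates of a nonnegative, smooth, compactly supported function equal to $1$ on $[0,1]$. After integration by parts we get $a(n)\to0$, a contradiction. This example embeds in every $H$. □

**Corollary 5.2.** *Under $(\mathcal H)$, every solution of (1) satisfies (2) and $\dot x\to0$ in each of the following cases:*

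- *$h\in L^1+L^2$;*
- *$h$ is locally integrable and $\|h(t)\|=o(t^{-1/2})$;*
- *$h$ is locally integrable, $\|h(t)\|=O(t^{-1/2})$ and $\dim H<\infty$.*

*For nonincreasing $\varepsilon$, the last column of the table in Section 1 characterizes admissibility, whether or not the potentials are required to have a minimizer.*

**Proof.** Take $\varepsilon=\|h\|$. In the first case $a\in L^2$, so (6) holds. Hardy's inequality gives $U(S,T)\le2\int_S^\infty a^2$, and $u=0$ by (7).

If $a(t)\le ct^{-1/2}$ for $t\ge S$, then $A(t,T)\le2c/\sqrt T$ for $S\le t<T$. Hence $U(S,T)\le4c^2$. Also $W(S,T)\le c^2(T-S)/S$. Thus $u\le4c^2$ and $w=0$, which settles the other two cases.

Conversely, let $\varepsilon$ be nonincreasing. Condition (6) then means $\varepsilon\to0$, and under it $T\varepsilon(T)\le M(T)+o(1)$. If $u=0$, (7) gives $M(T)=o(\sqrt T)$. If $w=0$ or $w_0=0$, then either $M$ is bounded or (22) gives $M(T)=O(\sqrt T)$. □

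In particular, when $\dim H\ge2$ and $1\le p\le\infty$, the hypothesis $h\in L^p$ guarantees (2) for all potentials exactly when $p\le2$. We end with two majorants which are not monotone.

**Example 5.3 (the infimum in $W$ matters).** For $n\ge2$ let $T_n=n^{4n}$, and for $1\le j\le n$ let $r_j=n^{2j}$. Put $\varepsilon=(nr_j)^{-1/2}$ on each interval $[T_n-2r_j,T_n-r_j)$, and $\varepsilon=0$ elsewhere. The $j$-th of these bursts has mass $m_j=(r_j/n)^{1/2}$, and

$$U(T_n-2r_n,T_n)\ge\sum_{j=1}^n\frac{m_j^2}{4r_j}=\frac14.$$

A remote interval $[S,T]$ with $T\le2S$ meets the bursts of at most one $n$. If it meets burst $j$ and $T\ge T_n-r_j/2$, then

$$A(T_n-r_j,T)\le\frac2{r_j}\sum_{i<j}m_i\le\frac{4m_j}{nr_j}.$$

That burst therefore contributes at most $4/n^2$ to $W(S,T)$. At most one other burst meets $[S,T]$, and it contributes at most $1/n$. Thus $W(S,T)\le5/n$ and $w=0$.

This majorant is admissible in every finite dimension and in no infinite dimensional space, even though $U$ is already large on intervals with $T/S\to1$.

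**Example 5.4 (the existence of a minimizer matters).** Let $\varepsilon=2^{-n}$ on $[8^n,8^n+4^n)$ for $n\ge1$, and $\varepsilon=0$ elsewhere. On each burst $W=1$, so $w\ge1$.

If burst $n$ is the first one not finished at time $S$, then $a\le2^{-n}$ on $[S,\infty)$ and $1+M(S)\le2^{n+1}$. For $f=1+M$, the supremum in (4) is therefore at most $2\eta$. Hence $w_0=0$.

For this majorant and $2\le\dim H<\infty$, property (2) holds for every potential which has a minimizer, but fails for some potential which has none.
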